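# A Short Proof, and a Correction, of the Guarantee for Multi-task Inverse Constraint Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety constraint learned on some tasks should still protect us on the next one. The main theorem of Kim et al. (2023) states that planning under a learned constraint nearly matches the experts' reward and safety on unseen tasks. We give a short analysis of their algorithm: we compare learner and experts on the training tasks, then apply Hoeffding's inequality once. This proves their reward bound as stated, and their safety bound with one additional, observable term, from fewer tasks. Their proof takes this term to be nonpositive. When it is, for example when constraints are nonnegative, we obtain their theorem verbatim. In general the term is needed, and the printed theorem is false even with an optimal expert. We also show that a one-pass variant of the algorithm attains both printed bounds with no additional term or assumption.

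## 1 Introduction

Suppose a new driver has watched a careful colleague make a few dozen deliveries. We would expect them to reach an unfamiliar address about as quickly and as safely as the colleague would, although nobody told them the rules. How much mathematics does it take to promise the same of a robot?

Kim et al. (2023) study this question through *inverse constraint learning* (ICL). One player proposes a constraint, another solves each task under it, and the constraint is revised to penalize the solutions relative to the experts. Their main result, Theorem 3.5, says that some proposed constraint works well on new tasks.

Their proof has several stages. One concentration argument estimates the constraint player's payoffs. A second bounds the chance that a new task's expert violates the learned constraint. The regret analysis is done with infinitely many tasks and then adjusted for both errors.

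Most of this can be avoided. Our first observation is that ***on the training tasks every expert is feasible by construction, so we can make the comparison there and ask only its outcome to generalize.***

The shorter argument also exposes an error. The original proof infers that the learner's cost is at most the expert's because both are at most zero. Our second observation is that ***the learner can spend whatever slack the expert leaves, and regret does not record this.*** The printed theorem therefore has no proof in full generality.

We make three contributions.

**1. We give a short proof for the original algorithm.** It uses the definition of regret and a single concentration step. Wherever the inference above is valid, it yields the printed theorem, with a smaller error and a factor of $T^2$ fewer tasks, where $T$ is the horizon.

**2. We show that our correction is necessary.** Two examples with one state and two actions refute the printed theorem. In the second, no choice of constraint and cost limit achieves its conclusion.

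**3. We recover the full conclusion by changing the algorithm.** Putting a price on constraints, in place of a limit, gives both bounds for arbitrary experts.

We first place these results in context.

## 2 Related Work

**Inverse Constraint Learning.** The closest work is Kim et al. (2023), whose setting and algorithms we use. We follow the numbering of their arXiv version. Their formulation is surveyed by Liu et al. (2024) and adopted by Qadri et al. (2025). We know of no other proof of their multi-task theorem and no earlier correction. Lindner et al. (2024) obtain safety differently, by staying in the convex hull of the demonstrations. Hugessen et al. (2024) reduce single-task ICL to inverse reinforcement learning for suitable constraint classes. The idea of removing the constrained inner loop, which we use in Section 4, appears there.

**Regret and Generalization.** Our tools are standard. Passing from average regret to one good iterate is familiar from Ross et al. (2011), and Kim et al. use it too. Combining Hoeffding's inequality with a union bound is the textbook treatment of finite classes (Shalev-Shwartz and Ben-David, 2014, Ch. 4). The simplification comes from the order of these steps and the quantities to which we apply them.

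**Apprenticeship Learning.** Section 4 adapts the multiplicative-weights method of Syed and Schapire (2007), with the task reward and the negated constraints as features. Joshi et al. (2025) give a one-pass method of this kind for contextual bandits. The linear update is that of Cesa-Bianchi et al. (2007), and averaging the iterates is online-to-batch conversion (Cesa-Bianchi et al., 2004). We claim only the application to this theorem.

## 3 Analyzing Inverse Constraint Learning

We recall the one fact about regret that we need, then treat one task and many tasks in turn. All proofs are in Appendix A.

Fix a Markov decision process with $T$ steps and a policy class $\Pi$. Rewards and constraints map state-action pairs to $[-1,1]$. For such a function $f$, let $J(\pi,f)\in[-T,T]$ be its expected sum along a trajectory of $\pi$. The true constraint $c^*$ lies in a known class $\mathcal F$. Experts lie in $\Pi$ and need not be optimal.

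The constrained reinforcement learning oracle $\mathtt{CRL}(r,c,b)$ returns a maximizer of $J(\pi,r)$ over $\{\pi\in\Pi: J(\pi,c)\le b\}$. As in the original analysis, oracles and values of $J$ are exact. Ties are broken by a fixed measurable rule.

### 3.1 Prior Work: From Regret to a Good Iterate

The average regret of iterates $c_{1:N}$ against payoffs $\ell_{1:N}$ is

$$\bar\epsilon=\max_{c\in\mathcal F}\frac1N\sum_{i=1}^N\big(\ell_i(c)-\ell_i(c_i)\big).$$

Since $c^*\in\mathcal F$ and a minimum is at most an average,

$$\min_i \ell_i(c^*)\le\bar\epsilon+\frac1N\sum_{i=1}^N\ell_i(c_i).\tag{1}$$

### 3.2 The Single-Task Guarantee

Given a reward $r$ and an expert $\pi_E$, the algorithm $\mathtt{ICL}$ answers each $c_i\in\mathcal F$ with $\pi_i=\mathtt{CRL}(r,c_i,J(\pi_E,c_i))$. An online learner then chooses $c_{i+1}$ from the payoffs $\ell_i(c)=\frac1T(J(\pi_i,c)-J(\pi_E,c))$.

**Theorem 1** (Kim et al., Theorem 3.1). *Some $i\le N$ satisfies*

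$$J(\pi_i,c^*)-J(\pi_E,c^*)\le\bar\epsilon T\quad\text{and}\quad J(\pi_i,r)\ge J(\pi_E,r).$$

Our proof of this statement only condenses theirs. It works because the cost limit is the expert's own cost, which forces $\ell_i(c_i)\le0$.

### 3.3 The Multi-task Guarantee

Now each task $\tau\sim P$ has a reward $r^\tau$ and an expert $\pi_E^\tau$. We observe independent tasks $\tau_1,\dots,\tau_K$. Write $\mathbb E_\tau$ for expectation over a new task and $\hat{\mathbb E}_\tau$ for the average over the observed ones.

As in the original sample bound, $\mathcal F$ is finite. Kim et al. assume that $\mathbb E_\tau J(\pi_E^\tau,c^*)\le0$, and that each $c\in\mathcal F$ admits a policy with $J(\pi,c)\le0$. We need only the second condition. It lets us define

$$\pi_c^\tau=\mathtt{CRL}(r^\tau,c,0),\qquad \Delta_\tau(c,f)=J(\pi_c^\tau,f)-J(\pi_E^\tau,f).$$

Thus $\Delta_\tau(c,f)$ is the gap between learner and expert when we plan under $c$ and evaluate under $f$.

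Their algorithm $\mathtt{MT\text{-}ICL}$ runs an online learner with decision set and payoffs

$$\widetilde{\mathcal F}=\{c\in\mathcal F: J(\pi_E^{\tau_k},c)\le0\text{ for all }k\},\qquad \ell_i(c)=\tfrac1T\,\hat{\mathbb E}_\tau\Delta_\tau(c_i,c).$$

Their example of a learner is Follow the Regularized Leader (FTRL), which takes $c_{i+1}$ to maximize $\sum_{j\le i}\ell_j(c)-R(c)$ over $\widetilde{\mathcal F}$, for a strongly convex $R$.

Their Theorem 3.5 takes $K$ of order $T^2\epsilon^{-2}\log(|\mathcal F|/\delta)$. It states that, with probability at least $1-\delta$, some iterate $c$ satisfies

$$\mathbb E_\tau\Delta_\tau(c,c^*)\le\bar\epsilon T+3\epsilon T\quad\text{and}\quad\mathbb E_\tau\Delta_\tau(c,r^\tau)\ge-2\epsilon T.\tag{2}$$

With a cost limit of zero, the last term of (1) can be positive. We therefore keep track of

$$\bar V=\frac1N\sum_{i=1}^N\hat{\mathbb E}_\tau\Delta_\tau(c_i,c_i).$$

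This is the learner's average excess cost under its own constraints. It can be computed during training, without knowing $c^*$.

**Theorem 2.** *Let $\epsilon>0$, $\delta\in(0,1)$ and $K\ge2\epsilon^{-2}\ln(2|\mathcal F|/\delta)$. With probability at least $1-\delta$, every sequence $c_{1:N}$ in $\widetilde{\mathcal F}$, and so every run of $\mathtt{MT\text{-}ICL}$, satisfies*

$$\min_i\mathbb E_\tau\Delta_\tau(c_i,c^*)\le\bar\epsilon T+\bar V+2\epsilon T\quad\text{and}\quad\min_i\mathbb E_\tau\Delta_\tau(c_i,r^\tau)\ge-2\epsilon T.$$

*The same statement holds if $\bar\epsilon$ is the regret for the population payoffs $\frac1T\mathbb E_\tau\Delta_\tau(c_i,\cdot)$.*

In other words, every iterate earns nearly the experts' reward, and one of them also meets the safety bound. We cover both kinds of regret because the original proof uses both.

**Corollary 3.** *On the event of Theorem 2, some iterate satisfies (2) whenever $\bar V\le\epsilon T$. In particular, Theorem 3.5 of Kim et al. holds as printed in each of these cases:*

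*(a) $\Delta_{\tau_k}(c_i,c_i)\le0$ for all $i$ and $k$;*

*(b) the training experts use up the limit, meaning $J(\pi_E^{\tau_k},c_i)=0$ for all $i$ and $k$;*

*(c) all constraints in $\mathcal F$ are nonnegative.*

Condition (a) is what the original proof (their Appendix A.3) infers from the experts' feasibility. The corollary therefore covers every case in which that inference is sound. Condition (c) includes indicator costs, such as a penalty for entering a wall.

### 3.4 Why the Additional Term Is Needed

One might hope that a more careful argument removes $\bar V$. The next result rules this out.

**Proposition 4.** *For every $T$, there are two instances with one state and two actions that satisfy the assumptions of Kim et al. and have the following property. For all $K$ and $N$, $\mathtt{MT\text{-}ICL}$ has $\bar\epsilon=0$, while every iterate has $\mathbb E_\tau\Delta_\tau(c_i,c^*)=T/4$. Hence (2) fails with probability one for $\epsilon<1/12$.*

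*(a) In the first, the expert is the optimal safe policy and $\bar V=T/4$. The learner is FTRL with $R(c)=\|c\|_2^2$, started at the minimizer of $R$.*

*(b) In the second, every expert is safe, $\mathcal F=\{c^*\}$, and the learner is arbitrary. Moreover, for $\epsilon<1/48$, there is no constraint $c$ (in $\mathcal F$ or not) and limit $b$ for which the policies $\mathtt{CRL}(r^\tau,c,b)$ meet both bounds in (2) with $\bar\epsilon=0$.*

Part (a) shows that the coefficient of $\bar V$ in Theorem 2 cannot be lowered. Part (b) shows that better training is not enough. To obtain (2) for arbitrary safe experts, we must change how the learner acts on a new task.

## 4 A Repaired Algorithm

Under a fixed limit, the learner spends as much on a task where cost buys little reward as on one where it buys a lot. Experts may allocate cost better than that. A price lets the learner do so too.

Each task has $M=|\mathcal F|+1$ objectives $f_1^\tau,\dots,f_M^\tau$. They are the reward $r^\tau$, followed by the functions $-c$ for $c\in\mathcal F$ in a fixed order. Let $\mathtt{RL}(f)$ return a maximizer of $J(\cdot,f)$ over $\Pi$.

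> **Algorithm 1** (One-pass ICL)
>
> **Input:** tasks $\tau_{1:K}$, class $\mathcal F$, step size $\eta$.
>
> Set $w_1(j)=1$ for all $j\le M$. For any task $\tau$, write
> $$\pi_k^\tau=\mathtt{RL}\Big(\sum_j w_k(j)f_j^\tau\Big),\qquad g_k(j,\tau)=\frac{J(\pi_E^\tau,f_j^\tau)-J(\pi_k^\tau,f_j^\tau)}{2T}\in[-1,1].$$
>
> **For** $k=1,\dots,K$: set $w_{k+1}(j)=w_k(j)\,\big(1+\eta\,g_k(j,\tau_k)\big)$ for all $j$.
>
> **Return** the rule $\bar\pi^\tau$ that draws $k\le K$ uniformly and follows $\pi_k^\tau$ for the whole episode.

Training makes one unconstrained oracle call per task. Acting on a new task requires only its reward.

**Theorem 5.** *Let $\epsilon,\delta\in(0,1)$, $\eta=\epsilon/4$ and $K\ge8\epsilon^{-2}\ln(2M/\delta)$. For arbitrary experts in $\Pi$, with probability at least $1-\delta$,*

$$\mathbb E_\tau\big[J(\bar\pi^\tau,c^*)-J(\pi_E^\tau,c^*)\big]\le2\epsilon T\quad\text{and}\quad\mathbb E_\tau\big[J(\bar\pi^\tau,r^\tau)-J(\pi_E^\tau,r^\tau)\big]\ge-2\epsilon T.$$

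So both bounds in (2) can be met within the original sample size, with no regret term and no feasibility assumption.

## 5 Discussion

The multi-task guarantee for ICL comes down to a comparison on the training tasks and one concentration step. This argument proves the theorem of Kim et al. wherever the sign condition in their proof holds, and gives a necessary correction elsewhere. Replacing the cost limit with prices removes the need for the correction.

**Limitations.** We do not prove the printed Theorem 3.5 for all signed constraints, since Proposition 4 refutes it. Theorem 2 keeps the algorithm and amends the bound, while Theorem 5 keeps the bound and amends the algorithm. Like the original, Theorem 2 is stated in terms of the realized regret and does not assert that this regret is small. Both theorems assume a finite class and exact oracles, and they control only averages over tasks.

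## A Proofs

### A.1 Proof of Theorem 1

The expert is feasible in every call to $\mathtt{CRL}$, so $J(\pi_i,r)\ge J(\pi_E,r)$ for all $i$. Each $\pi_i$ is also feasible, so $\ell_i(c_i)\le0$. By (1), some $i$ has $\ell_i(c^*)\le\bar\epsilon$. ∎

### A.2 Proof of Theorem 2

**Training tasks.** Since $c_i\in\widetilde{\mathcal F}$, each training expert is feasible under $c_i$, so $\mathtt{CRL}$ earns at least that expert's reward. This fact and (1) give, respectively,

$$\min_i\hat{\mathbb E}_\tau\Delta_\tau(c_i,r^\tau)\ge0\quad\text{and}\quad\min_i\hat{\mathbb E}_\tau\Delta_\tau(c_i,c^*)\le\bar\epsilon T+\bar V.\tag{3}$$

**New tasks.** Hoeffding's (1963) inequality says that the average of $K$ i.i.d. variables in an interval of length $L$ falls more than $t$ below their mean with probability at most $e^{-2Kt^2/L^2}$. Consider the $2|\mathcal F|$ functions

$$X(\tau)=-\Delta_\tau(c,r^\tau)\quad\text{and}\quad X(\tau)=\Delta_\tau(c,c^*),\qquad c\in\mathcal F.$$

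They do not depend on the sample, and they take values in $[-2T,2T]$. Take $L=4T$ and $t=2\epsilon T$. Outside an event of probability at most $2|\mathcal F|e^{-K\epsilon^2/2}\le\delta$, all of them satisfy $\mathbb E_\tau X\le\hat{\mathbb E}_\tau X+2\epsilon T$. Substituting into (3) gives both bounds.

**Population regret.** For the last sentence of the theorem, use the functions $\Delta_\tau(c,c)$ in place of $\Delta_\tau(c,c^*)$. The reward bound is unchanged, and (1) for the population payoffs gives

$$\min_i\mathbb E_\tau\Delta_\tau(c_i,c^*)\le\bar\epsilon T+\frac1N\sum_i\mathbb E_\tau\Delta_\tau(c_i,c_i)\le\bar\epsilon T+\bar V+2\epsilon T.\qquad∎$$

*Remark.* We measure regret against $\mathcal F$, as the original proof does. If every training expert is safe, then $c^*\in\widetilde{\mathcal F}$, and the same proof applies to regret against $\widetilde{\mathcal F}$.

### A.3 Proof of Corollary 3

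The first claim is immediate from Theorem 2. Condition (a) gives $\bar V\le0$. Under (b) or (c), we have $J(\pi_{c_i}^{\tau_k},c_i)\le0\le J(\pi_E^{\tau_k},c_i)$, which gives (a). ∎

### A.4 Proof of Proposition 4

Take one state and actions $a\in\{0,1\}$. A policy is the probability $p\in[0,1]$ of playing $a=1$. Let $h_\theta(a)=a-\theta$, so that $J(p,h_\theta)=T(p-\theta)$. For $\theta\in[0,1]$ and any reward $r$ that is a positive multiple of $a$, the oracle $\mathtt{CRL}(r,h_\theta,0)$ returns $p=\theta$.

In both instances below, every expert is safe and $p=0$ is feasible for every constraint in $\mathcal F$. The assumptions of Kim et al. therefore hold.

**Part (a).** Let $P$ be concentrated on one task, with $r(a)=a$. Let $c^*=h_{1/4}$, and let the expert be the optimal safe policy $p=1/4$. Take $\mathcal F=\{h_{1/4},h_{1/2}\}$. (The argument is identical for its convex hull.) Then $\widetilde{\mathcal F}=\mathcal F$, and empirical and population payoffs coincide.

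If the learner plays $p_i$ in round $i$, then $\ell_i(h_\theta)=p_i-1/4$ for every $\theta$. Hence $\bar\epsilon=0$, and FTRL always selects the minimizer of $R(h_\theta)=\theta^2+(1-\theta)^2$, which is $h_{1/2}$. So $p_i=1/2$ in every round, and both the safety gap and $\bar V$ equal $T/4$.

**Part (b).** Let $c^*=h_{1/2}$ and $\mathcal F=\{c^*\}$. This class is finite, convex and compact, and it forces $\bar\epsilon=0$. Take two equally likely tasks. The first has reward $a$ and expert $p=1/2$. The second has reward $a/3$ and expert $p=0$.

For any constraint $c$ and any feasible limit $b$, the feasible policies form a closed interval. On both tasks, $\mathtt{CRL}$ returns its right endpoint $p$. The expected safety gap and reward gap are therefore

$$T\Big(p-\frac14\Big)\quad\text{and}\quad T\Big(\frac{2p}3-\frac14\Big).$$

$\mathtt{MT\text{-}ICL}$ has $p=1/2$, so its safety gap is $T/4$. In general, the two bounds in (2) require $\frac38-3\epsilon\le p\le\frac14+3\epsilon$. This is impossible for $\epsilon<1/48$. ∎

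### A.5 Proof of Theorem 5

**Weights stay small.** On the weighted objective, $\pi_k^{\tau_k}$ does at least as well as the expert, so $\sum_jw_k(j)g_k(j,\tau_k)\le0$. The total weight therefore never increases. All weights are positive, so $w_{K+1}(j)\le M$ for every $j$.

**A shortfall would make a weight large.** Fix $j$. Let $\mu_k=\mathbb E_\tau g_k(j,\tau)$, which is determined by $\tau_{1:k-1}$. For $|x|\le1/2$ we have $\frac1{1+x}=1-x+\frac{x^2}{1+x}\le1-x+2x^2$. Hence

$$\mathbb E\Big[\frac1{1+\eta g_k(j,\tau_k)}\,\Big|\,\tau_{1:k-1}\Big]\le1-\eta\mu_k+2\eta^2\le e^{-\eta\mu_k+2\eta^2}.$$

By successive conditioning, the positive variable

$$Z=\prod_{k=1}^K\frac{e^{\eta\mu_k-2\eta^2}}{1+\eta g_k(j,\tau_k)}=\frac{\exp\big(\eta\sum_k\mu_k-2\eta^2K\big)}{w_{K+1}(j)}$$

has mean at most one. If $\frac1K\sum_k\mu_k>\epsilon$, then $Z>e^{K\epsilon^2/8}/M\ge2/\delta$. By Markov's inequality, this has probability at most $\delta/2$. Otherwise,

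$$\mathbb E_\tau\big[J(\pi_E^\tau,f_j^\tau)-J(\bar\pi^\tau,f_j^\tau)\big]=\frac{2T}K\sum_k\mu_k\le2\epsilon T.$$

A union bound over the two objectives $r^\tau$ and $-c^*$ completes the proof. ∎
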